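# Sharp Sample Thresholds for a Bad Local Minimum of Wide 2-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does it take for a wide network to have a bad local minimum on a set of data of positive measure? We study 2-layer networks with $d$ inputs, one output, biases and squared loss. For $d=1$, seven samples are known to suffice for analytic activations that satisfy a linear independence assumption. We prove that seven is optimal. If the activation also has an inflection point of nonzero slope, we show that $\max(7,d+5)$ samples suffice in every dimension, and we construct activations for which this is optimal for every $d$. For sigmoid and tanh, the exact threshold is $\max(6,d+4)$. When the number of samples $N$ reaches these thresholds, one open set of data has a bad local minimum at every width $m\ge2$. Below them, for sigmoid, tanh and the constructed activations, almost every data set has no bad local minimum at any width $m\ge N-2$.

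## 1 Introduction

Width alone does not remove bad local minima from networks with smooth activations. Ding et al. (2022) and Petzka & Sminchisescu (2021) construct such minima at arbitrary width. Anonymous (n.d.) shows that they can persist under perturbation of the data for a large class of analytic activations. If $\sigma$ solves no second-order equation of a certain form (Assumption 1 below), then with scalar inputs and $N\ge7$ samples, every width $m\ge2$ has a bad local minimum on a set of data of positive measure.

The number seven enters that proof as the length of a list of functions. It is not clear from the proof whether the number belongs to the loss surface or only to the method, or what replaces it in dimension $d$. In the other direction, the classical guarantee covers affinely independent inputs, so it stops at $N=d+1$.

We determine the exact number of samples for sigmoid and tanh. We also determine the worst case over activations that satisfy Assumption 1 and have an inflection point of nonzero slope. All our results concern 2-layer networks with scalar output, biases and squared loss. Table 1 compares them with earlier work.

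| Reference | Activation | Dimension | Samples | Bad local minima | Data |
|---|---|---|---|---|---|
| Nguyen & Hein (2017) | sigmoid, tanh and others | any | $N\le d+1$ | none¹ | affinely independent inputs |
| Ding et al. (2022) | smooth | any | $N>d(d+3)/2$ | exist² | null set |
| Ding et al. (2022) | sigmoid | 1 | $N\ge5$ | exist² | positive measure |
| Anonymous (n.d.) | Assumption 1 | 1 | $N\ge7$ | exist | positive measure |
| Theorem 1 | Assumption 1 | any | $N\ge d+6$ | exist | open set |
| Theorem 1 | Assumption 1, inflection | any | $N\ge\max(7,d+5)$ | exist | open set |
| Theorem 2 | sigmoid, tanh | any | $N\ge\max(6,d+4)$ | exist | open set |
| Theorem 2 | sigmoid, tanh | any | $N<\max(6,d+4)$ | none³ | almost all |
| Theorem 3 | perturbed arctan | any | $N<\max(7,d+5)$ | none³ | almost all |

Table 1: Sample sizes and bad local minima. ¹Among points whose output weights are not all zero. ²Network without output bias; bounds as in the arXiv version. ³For widths $m\ge N-2$.

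Our main results are these.

- **Seven is optimal.** For small $\varepsilon\neq0$, the activation $\arctan t+\varepsilon te^{-t^2}$ satisfies Assumption 1. With scalar inputs, $N\le6$ and width at least four, it has no bad local minimum for almost all data. Its threshold in dimension $d$ is $\max(7,d+5)$, which matches our upper bound for activations with an inflection point.
- **Sigmoid and tanh have threshold $\max(6,d+4)$.** Thus for $d\ge2$, wide networks and almost all data, the classical range $N\le d+1$ extends by exactly two samples.

Both directions use one quadratic form, introduced in Section 3. Section 4 turns its positive directions into input coordinates. Section 5 bounds its inertia by counting sign changes, and then excludes local minima of positive loss, including degenerate ones. Section 6 matches the two bounds.

## 2 Related works

### 2.1 Data with a bad local minimum

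Fukumizu & Amari (2000) obtain critical points of a wide network by duplicating a neuron. Local minimality then depends on a Hessian attached to that neuron; see also Petzka & Sminchisescu (2021) and Ding et al. (2026). The method of choosing the residual first and the labels afterwards is used by Ding et al. (2022) and Anonymous (n.d.). Our existence proofs borrow both ideas, and the case $d=1$ of Theorem 1 is Theorem 3 of the latter paper. We add an inertia count that decides how many input dimensions a given residual can support.

The five-sample sigmoid example of Ding et al. has no output bias. It therefore does not conflict with our threshold of six.

### 2.2 Data without a bad local minimum

Gori & Tesi (1992) and Nguyen & Hein (2017) treat independent inputs under a rank condition on the weights. Panigrahy et al. (2017) study population losses and use Earnshaw's theorem, whose mechanism is that a nonzero traceless Hessian is indefinite. The same mechanism suggests arctan as the starting point of our example. Arctan itself violates Assumption 1, so we must find a property that survives perturbation. Our tools for this are Chebyshev spaces (Karlin & Studden, 1966) and the tameness of restricted analytic functions (van den Dries & Miller, 1996).

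## 3 Notation and setup

The activation $\sigma$ is real analytic on $\mathbb R$. The data are $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$ and $Y\in\mathbb R^N$. Write $h(X)=(h(x_i))_{i\le N}$. Let $\mathcal A$ be the space of affine functions on $\mathbb R^d$. The network of width $m\ge1$, its residual and its loss are

$$f_W(x)=c+\sum_{j=1}^m a_j\sigma(\theta_j(x)),\qquad r=f_W(X)-Y,\qquad \mathcal R(W)=\tfrac12\|r\|^2,$$

where $\theta_j(x)=w_j\cdot x+b_j$. A local minimum is *bad* if it is not global.

**Definition 1.** The triple $(\sigma,d,N)$ is

- *trapping* if there is a nonempty open set of data $(X,Y)$ on which every width $m\ge2$ has a bad local minimum;
- *benign* if, for almost every $(X,Y)$ and every width $m\ge N-2$, every local minimum has zero loss.

These properties exclude each other.

For a fixed vector $r$ and $\theta,v\in\mathcal A$, put

$$g(\theta)=\sum_i r_i\sigma(\theta(x_i)),\qquad H_\theta(v)=\sum_i r_i\sigma''(\theta(x_i))\,v(x_i)^2 .$$

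Thus $H_\theta$ is the Hessian of $g$. The derivatives of $\mathcal R$ in $c$, $a_j$ and $\theta_j$ are $\sum_i r_i$, $g(\theta_j)$ and $a_j\nabla g(\theta_j)$. Let $J$ be the Jacobian of $W\mapsto f_W(X)$. If $\nabla g(\theta_j)=0$ for all $j$, then

$$\nabla^2\mathcal R(\delta W)=\|J\,\delta W\|^2+\sum_j a_jH_{\theta_j}(\delta\theta_j).\tag{1}$$

**Definition 2.** A *configuration* of size $n$ is a pair $(z,r)\in\mathbb R^n\times\mathbb R^n$. Its signed measure is $\mu=\sum_i r_i\delta_{z_i}$. It is *stationary* if $\mu$ annihilates

$$T=\operatorname{span}\{1,\ \sigma,\ \sigma',\ t\sigma'\},$$

where $t$ denotes the variable on $\mathbb R$. We attach to it a matrix and a quadratic form on $\mathbb R^n\times\mathbb R$:

$$B=\begin{pmatrix}\mu(\sigma'')&\mu(t\sigma'')\\ \mu(t\sigma'')&\mu(t^2\sigma'')\end{pmatrix},\qquad Q(v,\lambda)=\sum_i r_i\sigma''(z_i)v_i^2+2\lambda\sum_i r_i\sigma'(z_i)v_i .$$

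Let $n_+(Q)$ and $n_-(Q)$ count the positive and negative eigenvalues. Put $\psi=(\sigma')^2/\sigma''$. If $\sigma''(z_i)\ne0$ whenever $r_i\ne0$, completing squares gives

$$Q(v,\lambda)=\sum_{r_i\ne0} r_i\sigma''(z_i)\Big(v_i+\lambda\frac{\sigma'(z_i)}{\sigma''(z_i)}\Big)^2-\mu(\psi)\lambda^2 .\tag{2}$$

Zeros are real and counted with multiplicity. We write $D=d/dt$. By Rolle's theorem, applying $D-\alpha$ with $\alpha\in\mathbb R$ loses at most one zero.

## 4 Existence of a bad local minimum in every input dimension

### 4.1 From a configuration to wide networks

A configuration lives on the line. The next result shows that each extra positive direction of $Q$ supplies an input coordinate.

**Proposition 1.** *Let $(z,r)$ be a stationary configuration of size $n$ with $B\succ0$, and suppose the values $\sigma(z_i)$ are not all equal. Let $s\ge1$ be an integer such that $s=1$ or $n_+(Q)\ge s+2$. Then $(\sigma,d,N)$ is trapping whenever $N\ge\max(n,\,d+n-s)$.*

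*Proof.* See Appendix A.1. □

### 4.2 General analytic activations

The following is Assumption 1 of Anonymous (n.d.).

**Assumption 1.** The functions $1,\sigma,\sigma',t\sigma',\sigma'',t\sigma'',t^2\sigma''$ are linearly independent.

An inflection point of nonzero slope is a pole of $\psi$. We use it to control the last sign in (2).

**Lemma 1.** *Suppose that Assumption 1 holds and that $\sigma''(t_0)=0\ne\sigma'(t_0)$ for some $t_0$. Then there is a stationary configuration of size seven with $B=I_2$ and $n_+(Q)=4$ whose values $\sigma(z_i)$ are not all equal.*

*Proof.* See Appendix A.2. □

**Theorem 1.** *Under Assumption 1, $(\sigma,d,N)$ is trapping for $N\ge d+6$. If also $\sigma''(t_0)=0\ne\sigma'(t_0)$ for some $t_0$, it is trapping for $N\ge\max(7,d+5)$.*

*Proof.* Choose seven points at which the evaluation matrix of the seven functions is invertible. The values $\sigma(z_i)$ are then not all equal, and we can solve for $r$ with $\mu(T)=0$ and $B=I_2$. Apply Proposition 1 with $(n,s)=(7,1)$. For the second claim, use Lemma 1 and $(n,s)=(7,2)$. □

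**Remark 1.** GELU, SiLU, Mish and Swish with positive parameter satisfy Assumption 1 (Anonymous, n.d., Lemma 1). For each of them, $\sigma'$ attains a negative minimum, so the second bound applies.

## 5 Non-existence of a bad local minimum for small N

### 5.1 Indefiniteness of the Hessian of a neuron

Throughout this section, $\sigma$ satisfies the following assumption.

**Assumption 2.** The function $\sigma$ is bounded, $\sigma'>0$, and $\sigma''(t)/t$ extends to a strictly negative analytic function on $\mathbb R$.

Then $t\psi$ is analytic and strictly negative, and $\sigma'$ takes each value at most twice.

Call $X$ *generic* if, for every forest on $\{1,\dots,N\}$ with at most $d$ edges, the differences $x_i-x_k$ along its edges are linearly independent. Almost every $X$ is generic, since the edge vectors of a forest can be prescribed freely. Any $d+1$ or fewer points of a generic $X$ are affinely independent.

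Call $(X,r,\theta)$ a *stationary neuron* if $X$ is generic, $r\ne0$, $\theta\in\mathcal A$ is nonconstant, and

$$\textstyle\sum_i r_i=0,\qquad g(\theta)=0,\qquad\nabla g(\theta)=0 .$$

Its configuration $(z,r)$, with $z=\theta(X)$, is stationary. The restriction of $H_\theta$ to $\operatorname{span}\{1,\theta\}$ has matrix $B$.

**Lemma 2.** *For a stationary neuron, $\mu\ne0$, and $\sigma'(z_i)$ is not constant on $\{i:r_i\ne0\}$.*

*Proof.* Suppose $\mu=0$. Group the indices by the value of $z_i$, choose a root in each group, and join the other members to it. All edge vectors are orthogonal to $\nabla\theta\ne0$. By genericity there are at most $d-1$ of them, and they are independent. The residuals sum to zero in each group, so $\nabla g(\theta)=0$ gives

$$\textstyle\sum_i r_i\sigma'(z_i)(x_i-x_{\operatorname{root}(i)})=0 .$$

Hence $r$ vanishes away from the roots, and then also at the roots. This is a contradiction.

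If $\sigma'(z_i)$ were constant on the support of $r$, then $\mu$ would have at most two atoms. It annihilates $1$ and the injective function $\sigma$, so it would be zero. □

A $k$-dimensional space of analytic functions on $\mathbb R$ is *Chebyshev* if each nonzero member has at most $k-1$ zeros.

**Lemma 3.** *Suppose the measure of a stationary neuron annihilates a space $S\ni1$ of analytic functions of dimension $2k$, and that $tS+\mathbb R\,t\psi$ is Chebyshev. If $H_\theta$ is semidefinite, then $N\ge\max(2k+1,\ d+k+2)$.*

*Proof.* See Appendix A.3. □

### 5.2 From one neuron to almost all data

Indefinite Hessians bound the number of nonconstant neurons at a local minimum. They do not control neurons with $w_j=0$. We exclude those by varying the inputs and the labels together.

**Proposition 2.** *Let Assumption 2 hold and let $N\le\max(6,d+4)$. Suppose $H_\theta$ takes both signs for every stationary neuron with $N$ samples in dimension $d$. Then $(\sigma,d,N)$ is benign.*

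*Proof.* See Appendix A.4. □

## 6 Exact thresholds

### 6.1 Sigmoid and tanh

Let $\sigma=\tau=\tanh$, which satisfies Assumption 2. Here $\psi=-\sigma'/(2\tau)$. Using $1/\sigma'=\cosh^2t$ and $\tau\,(e^{2t}+1)=e^{2t}-1$, we obtain

$$T/\sigma'=T_0:=\operatorname{span}\{1,t,e^{\pm2t}\},\qquad T/\psi+\mathbb R=V_0:=\operatorname{span}\{1,\tau,t\tau,e^{\pm2t}\}.\tag{3}$$

**Lemma 4.** *For $\sigma=\tanh$:*

1. *The space $tT+\mathbb R\,t\psi$ is Chebyshev.*
2. *Every stationary configuration on five distinct points with $r\ne0$ has $\det B<0$.*
3. *Some stationary configuration on six distinct points has $B\succ0$ and $n_+(Q)=4$.*

*Proof.* See Appendix A.5. □

**Theorem 2.** *Let $\sigma$ be sigmoid or tanh, and let $d\ge1$. Then $(\sigma,d,N)$ is trapping if $N\ge\max(6,d+4)$, and benign otherwise.*

*Proof.* The sigmoid is $(1+\tanh(t/2))/2$, so an invertible linear change of the weights reduces it to tanh. The trapping claim follows from Lemma 4(3) and Proposition 1 with $(n,s)=(6,2)$.

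Suppose a stationary neuron has semidefinite $H_\theta$. Lemma 3 with $S=T$ and Lemma 4(1) give $N\ge d+4$. Lemma 4(2) excludes $(d,N)=(1,5)$. Hence $N\ge\max(6,d+4)$. For smaller $N$, Proposition 2 therefore applies. □

### 6.2 Optimality of seven samples

Let $\eta$ be any nonzero odd analytic Schwartz function, such as $te^{-t^2}$. Put

$$\sigma_\varepsilon=\arctan+\,\varepsilon\eta,\qquad \omega=1+t^2 .$$

For $\sigma=\sigma_\varepsilon$ and $\beta\in[-1,1]^2$, define

$$S_\beta=T+\operatorname{span}\{(1-t^2-\beta_1\omega)\sigma'',\ (2t-\beta_2\omega)\sigma''\}.$$

**Lemma 5.** *There is $\varepsilon_0>0$, depending only on $\eta$, with the following property. If $0<|\varepsilon|<\varepsilon_0$, then $\sigma_\varepsilon$ satisfies Assumptions 1 and 2. Moreover, for all $\beta\in[-1,1]^2$, the space $S_\beta$ has dimension six and $tS_\beta+\mathbb R\,t\psi$ is Chebyshev.*

*Proof.* See Appendix A.6. □

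**Theorem 3.** *For $0<|\varepsilon|<\varepsilon_0$ and every $d\ge1$, the triple $(\sigma_\varepsilon,d,N)$ is trapping if $N\ge\max(7,d+5)$, and benign otherwise.*

*Proof.* The first claim is Theorem 1 with $t_0=0$.

Suppose a stationary neuron has semidefinite $H_\theta$. Then $B$ is semidefinite, so $|B_{11}-B_{22}|$ and $|2B_{12}|$ are at most $|\operatorname{tr}B|$. Since $\operatorname{tr}B=\mu(\omega\sigma'')$, the measure $\mu$ annihilates $S_\beta$ for some $\beta\in[-1,1]^2$. Lemma 3 with $k=3$ gives $N\ge\max(7,d+5)$. For smaller $N$, Proposition 2 applies. □

**Remark 2.** Take $d=1$. Theorem 3 shows that the conclusion of Theorem 3 of Anonymous (n.d.) fails for $\sigma_\varepsilon$ whenever $N\le6$ and $m\ge4$. Its hypothesis $N\ge7$ therefore cannot be lowered. The second bound of Theorem 1 is likewise optimal in every dimension.

## 7 Conclusion and future work

For wide 2-layer networks with scalar output and squared loss, bad local minima on data of positive measure first appear at $\max(6,d+4)$ samples for sigmoid and tanh. The worst case is $\max(7,d+5)$ among activations that satisfy Assumption 1 and have an inflection point of nonzero slope.

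Under Assumption 1 alone, the best uniform bound is exactly seven for $d=1$. For $d\ge2$ it is $d+5$ or $d+6$, and we have not decided which. Our existence results use suitably chosen open sets of inputs, and the threshold for prescribed inputs may be larger. Our lower bounds do not cover widths below $N-2$ or deeper networks. Exact values for GELU, SiLU, Mish and SoftPlus are also left open here.

## References

Anonymous. Existence of a bad local minimum of neural networks with general smooth activation functions. Manuscript under double-blind review, n.d.

T. Ding, D. Li, and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022. Preprint version: arXiv:1911.01413.

T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13(3):317–327, 2000.

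M. Gori and A. Tesi. On the problem of local minima in backpropagation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 14(1):76–86, 1992.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. In *ICML*, 2017.

R. Panigrahy, S. Sachdeva, and Q. Zhang. Convergence results for neural networks via electrodynamics. arXiv:1702.00458, 2017.

H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *Journal of Machine Learning Research*, 22(143), 2021.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

## A Appendix

### A.1 Proof of Proposition 1

**The inputs.** Let $E=\{v:\sum_i r_i\sigma'(z_i)v_i=0\}$ and $C(v)=Q(v,0)$. Stationarity gives $\mathbf 1,z\in E$. Their Gram matrix under $C$ is $B\succ0$, so $n_+(C|_E)\ge2$. On the hyperplane $E\times\mathbb R$ we have $Q(v,\lambda)=C(v)$, so $n_+(C|_E)\ge n_+(Q)-1$. Under either hypothesis on $s$, it follows that $n_+(C|_E)\ge s+1$.

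Since $B_{11}>0$, some index has $r_i\sigma''(z_i)>0$. Replace it by two indices, both at $z_i$ and with residual $r_i/2$. This preserves $\mu$. Repeating the $i$th coordinate embeds the old $E$ in the new one and preserves $C$. The difference of the two new coordinate vectors lies in $E$, is $C$-positive, and is $C$-orthogonal to the old space. So $n_+(C|_E)$ increases by one.

After $N-n$ such steps the size is $N$, and $n_+(C|_E)\ge s+1+N-n\ge d+1$. Extend $\mathbf 1,z$ to a basis $\mathbf 1,z,v^2,\dots,v^d$ of a $C$-positive subspace of $E$. Put

$$x_i=(z_i,v^2_i,\dots,v^d_i),\qquad y_i=\sigma(z_i)-r_i,$$

and let $\theta$ be the first coordinate function.

**Width one.** The weights $(a,\theta,c)=(1,\theta,0)$ have residual $r$. They are stationary, and $H_\theta\succ0$. If (1) vanishes, then $\delta\theta=0$ and $\delta a\,\sigma(z_i)+\delta c=0$ for all $i$, so $\delta W=0$. Thus the Hessian is positive definite.

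By the implicit function theorem, all data in some open neighborhood have a stationary point $(a,\theta,c)$ with $a>0$, $H_\theta\succ0$ and $\sigma(\theta(X))$ nonconstant. Fix such data.

**Width $m\ge2$.** Use local coordinates $a_j=\alpha\lambda_j$ with $\lambda_j>0$ and $\sum_j\lambda_j=1$. For each $\lambda$, the point with $\alpha=a$, all $\theta_j=\theta$ and the same $c$ is stationary. Its loss does not depend on $\lambda$.

By (1) and the argument above, the Hessian in $(\alpha,c,\theta_1,\dots,\theta_m)$ is positive definite there. Hence, on a small product neighborhood, the loss is convex in these variables for every fixed $\lambda$. The point is therefore a local minimum in all variables.

Finally, $g\not\equiv0$ because $H_\theta\ne0$. Take $a_1=a$, $\theta_1=\theta$, $a_j=0$ for $j\ge2$, and choose $\theta_2$ with $g(\theta_2)\ne0$. These weights have the same loss, but $\partial\mathcal R/\partial a_2\ne0$. A smaller loss is attainable, so the local minimum is bad. □

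### A.2 Proof of Lemma 1

Let $S=T+\operatorname{span}\{t\sigma'',(t^2-1)\sigma''\}$. It has dimension six and does not contain $\sigma''$. Choose a basis $h_1,\dots,h_6$ with distinct vanishing orders $e_1,\dots,e_6\ge0$ at $t_0$. Using Wronskians, define

$$Lf=\operatorname{Wr}(h_1,\dots,h_6,f)\big/\operatorname{Wr}(h_1,\dots,h_6).$$

Independent analytic functions have a nonzero Wronskian, so $L\sigma''\not\equiv0$. The function $\psi$ has a pole of some order $k\ge1$ at $t_0$. Taking leading terms of the two Wronskians gives

$$\frac{L\psi}{\psi}\sim(t-t_0)^{-6}\prod_{l=1}^6(-k-e_l)>0\qquad(t\to t_0).$$

Choose $t_1$ near $t_0$ at which $L\psi/\psi>0$ and none of $\operatorname{Wr}(h_1,\dots,h_6)$, $L\sigma''$, $\sigma'$, $\sigma''$ vanishes. Changing the sign of $h_1$ if necessary, make this Wronskian positive at $t_1$.

For small $\delta>0$, put $z_i=t_1+i\delta$ for $1\le i\le7$, and set

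$$\mu(f)=\det\big[h_1(z_i),\dots,h_6(z_i),f(z_i)\big]_{i\le7}.$$

An evaluation determinant divided by its Vandermonde determinant tends to a positive multiple of the Wronskian as the points merge. For small $\delta$ this has three consequences:

- the cofactors $r_i$ have signs $+,-,+,-,+,-,+$;
- $\mu(\sigma'')\ne0$;
- $\mu(\psi)$ has the sign of $\psi(t_1)$, which is the sign of $\sigma''(t_1)$.

By (2), $Q$ has four positive and four negative squares. Dividing $r$ by $\mu(\sigma'')$ preserves this count. Since $\mu(S)=0$, the resulting configuration is stationary with $B=I_2$. The values $\sigma(z_i)$ are distinct because $\sigma'(t_1)\ne0$. □

### A.3 Proof of Lemma 3

We first recall a standard fact. *A nonzero finitely supported measure $\nu$ that annihilates an $l$-dimensional Chebyshev space has $l+1$ atoms of alternating signs.*

Otherwise, its support splits into at most $l$ consecutive blocks of constant sign. Integrate a basis against $|\nu|$ over each block. Complete these rows to a square matrix by evaluating the basis at further points on the right. By multilinearity, the determinant is a positive combination of evaluation determinants at increasing tuples. These are all nonzero, and they have one sign by continuity. But a signed sum of the block rows is zero, a contradiction.

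Put $V=tS+\mathbb R\,t\psi$. It has dimension $2k+1$, since $(t\psi)(0)<0$. We show that $N\ge2k+1$ and $n_\pm(Q)\ge k+1$. Recall that $\mu\ne0$ by Lemma 2.

**Case 1: $r_i=0$ whenever $z_i=0$.** Define

$$\nu=\sum_{z_i\ne0}\frac{r_i}{z_i}\delta_{z_i}+\nu_0\delta_0,\qquad\text{where}\quad \nu_0\,(t\psi)(0)=-\mu(\psi).$$

This measure is nonzero and annihilates $V$. It therefore has at least $k+1$ atoms of each sign, and so $N\ge2k+1$. The coefficients $r_i\sigma''(z_i)$ and $-\mu(\psi)$ in (2) have signs opposite to $r_i/z_i$ and $\nu_0$. Hence $n_\pm(Q)\ge k+1$.

**Case 2: $z_{i_0}=0$ and $r_{i_0}\ne0$ for some $i_0$.** The space $V'=\{h/t:h\in S,\ h(0)=0\}$ has dimension $2k-1$. It is Chebyshev because $t^2V'\subset V$. The measure $\sum_i r_iz_i\delta_{z_i}$ annihilates $V'$. It is nonzero because $\mu\ne0$ and $\mu(1)=0$.

So at least $k$ of the numbers $r_i\sigma''(z_i)$ are positive and at least $k$ are negative. Counting $i_0$ gives $N\ge2k+1$. Now complete the squares in $Q$ for the indices with $z_i\ne0$. What remains is $\lambda$ times a linear form in which $v_{i_0}$ has a nonzero coefficient. This adds one square of each sign, so again $n_\pm(Q)\ge k+1$.

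**Conclusion.** The vector $(r_i\sigma'(z_i))_i$ is a nontrivial affine dependence among the $x_i$. By genericity, $N\ge d+2$ and $v\mapsto v(X)$ is injective on $\mathcal A$. Since $\nabla g(\theta)=0$, we have $Q(v(X),\lambda)=H_\theta(v)$.

Thus $Q$ is semidefinite on a subspace of $\mathbb R^{N+1}$ of dimension $d+2$. It follows that $k+1\le(N+1)-(d+2)$, that is, $N\ge d+k+2$. □

### A.4 Proof of Proposition 2

It suffices to treat one width $m\ge\max(1,N-2)$. Suppose that the data having a local minimum with $r\ne0$ do not form a null set. We consider only generic $X$.

**Step 1: no output weight vanishes.** Suppose $a_j=0$ at such a minimum. Small changes of $\theta_j$ preserve $r$ and give further local minima. Stationarity in $a_j$ then makes $g$ vanish near $\theta_j$. A nearby nonconstant $\theta$ gives a stationary neuron with $H_\theta=0$, contrary to the hypothesis. Hence all $a_j\ne0$, and

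$$\textstyle\sum_i r_i=0,\qquad g(\theta_j)=0,\qquad \nabla g(\theta_j)=0\quad\text{for all }j.\tag{4}$$

**Step 2: a smooth family of minima.** We use the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries & Miller, 1996). Its definable sets include all sets described by first-order formulas in polynomials and analytic functions restricted to compact boxes. We need three facts:

- a definable set with empty interior is null;
- the projection of a definable set has a definable section;
- a definable map on a nonempty open set is $C^2$ on some nonempty open subset.

Consider the triples $(X,Y,W)$ in a bounded open box such that $X$ is generic, $W$ is a local minimum with $r\ne0$, and the sets

$$I=\{i:r_i\ne0\},\qquad P=\{j:w_j\ne0\}$$

are prescribed. They form a definable set. Countably many such sets cover all cases, so one has a non-null projection. We obtain a nonempty open set $U$ of data and a $C^2$ family $W(X,Y)$ of local minima on $U$, with $I$ and $P$ fixed.

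Write $H_j=H_{\theta_j}$ and $\varphi_j=\sigma\circ\theta_j$. By stationarity, the $Y$-gradient of the loss along this family is $-r$. Hence $\partial r/\partial Y$ is symmetric. Let $K\subset\mathbb R^N$ be its kernel. The following statements hold at each point of $U$.

**Step 3: description of $K$.** Call a fixed smooth function $h$ on $\mathbb R^d$ *neutral* at the given point if

$$\mathrm d\Big(\sum_i r_i\,h(x_i)\Big)=\sum_{i\in I}\big(h(x_i)\,\mathrm dr_i+r_i\nabla h(x_i)\cdot\mathrm dx_i\big)=0$$

there. The differential is taken in $(X,Y)$. Neutral functions form a vector space, and they have two properties.

**(a)** If $h$ is neutral, then $h(X)\in K$. This follows from the symmetry of $\partial r/\partial Y$.

**(b)** If $h$ is neutral and $h(x_i)=0$ for all $i\in I$, then $\nabla h(x_i)=0$ for all $i\in I$. This holds because the $\mathrm dx_i$ are arbitrary.

Differentiate the identities (4) on $U$. The first shows that constants are neutral. The second, together with $\nabla g(\theta_j)=0$, shows that $\varphi_j$ is neutral. The third shows that $(\sigma'\circ\theta_j)\,v$ is neutral for $v\in\ker H_j$. Moreover:

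**(c)** $K$ is spanned by the values on $X$ of $1$, $\varphi_j$ and $(\sigma'\circ\theta_j)\,v$, for $j\in P$ and $v\in\ker H_j$.

To see this, let $\kappa\in K$, and differentiate in the direction $\kappa$ of $Y$. Then $\partial_\kappa r=0$, so $\kappa=\partial_\kappa f_W(X)$. The third identity in (4) gives $\partial_\kappa\theta_j\in\ker H_j$. Neurons outside $P$ are constant functions throughout $U$, so they contribute only a constant. This proves (c).

**Step 4: counting directions.** We claim that

$$|P|+\dim K\le N-1.\tag{5}$$

For $j\in P$, the hypothesis provides $v_j\in\mathcal A$ with $a_jH_j(v_j)<0$. Let $\xi_j$ be the image under $J$ of the variation $\delta\theta_j=v_j$.

Suppose a nontrivial combination $\sum_j s_j\xi_j$ lies in $K$. By (c), there is a variation $\delta W$ with $J\,\delta W=0$, with $\delta\theta_j\in s_jv_j+\ker H_j$ for $j\in P$, and with $\delta\theta_j=0$ otherwise. Then (1) equals $\sum_j s_j^2a_jH_j(v_j)<0$, which is impossible at a local minimum.

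So the $\xi_j$ are independent modulo $K$. They and $K$ lie in the range of $J$, which is orthogonal to $r\ne0$. This gives (5).

**Step 5: affine functions are neutral.** If $j\in P$, then $\mathbf 1$ and $\varphi_j(X)$ are independent by Lemma 2. In that case (5) gives $|P|\le N-3<m$. So, whether or not $P$ is empty, some neuron has $w_j=0$ throughout $U$.

For this neuron, (4) and $\sigma'>0$ give $\sum_i r_iv(x_i)=0$ for all $v\in\mathcal A$, throughout $U$. Hence $N\ge d+2$, and all affine functions are neutral. By (a), $\dim K\ge d+1$. By (c), $P$ is then nonempty.

For $j\in P$, the function $\varphi_j$ agrees with no affine function on $\{x_i:i\in I\}$. Otherwise (b) would make $\sigma'(\theta_j(x_i))w_j$ independent of $i\in I$, contrary to Lemma 2. Consequently

$$\dim K\ge d+2,\qquad N\ge d+3+|P|.\tag{6}$$

**Step 6: the case $d\ge2$.** Here $N\le d+4$, so $P$ has one element, say $1$. Choose a unit vector $e\perp w_1$. By (a) and (c), some neutral function

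$$h(x)=\gamma+\alpha\varphi_1(x)+\sigma'(\theta_1(x))\,v(x)-e\cdot x,\qquad v\in\ker H_1,$$

vanishes on $X$. Differentiating along $e$ and using (b) gives $\sigma'(\theta_1(x_i))\,(e\cdot\nabla v)=1$ for all $i\in I$. This contradicts Lemma 2.

**Step 7: the case $d=1$.** An indefinite form in two variables has no kernel. So (c) gives $\dim K\le|P|+1$. Together with (6) and $N\le6$, this forces $N=6$, $\dim K=3$ and, after relabeling, $P=\{1,2\}$.

Also $I=\{1,\dots,6\}$. Indeed, $1,x,\varphi_1$ are independent on $\{x_i:i\in I\}$, so restriction to $I$ is injective on $K$. But for $i\notin I$, the $i$th coordinate vector would lie in $K$, because $r_i\equiv0$ and $\partial r/\partial Y$ is symmetric.

The vectors $\mathbf 1,\varphi_1(X),\varphi_2(X)$ form a basis of $K$, and $K$ contains $X$. We therefore have a $C^1$ map $\pi=(\gamma,\alpha_1,\alpha_2,\theta_1,\theta_2):U\to\mathbb R^7$ such that

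$$h_\pi(x)=\gamma+\alpha_1\sigma(\theta_1(x))+\alpha_2\sigma(\theta_2(x))-x$$

vanishes at all six inputs. By (b), so does $h_\pi'$. Differentiating $h_\pi(x_i)=0$ on $U$ now gives $\partial_\pi h_\pi(X)\,\mathrm d\pi=0$. The matrix $\partial_\pi h_\pi(X)$ has rank at least three, so $\mathrm d\pi$ has rank at most four.

The set $U$ has dimension twelve. By the constant rank theorem at a point of maximal rank, $\pi$ is constant on a connected submanifold of dimension at least eight. On this submanifold, each $x_i$ is a zero of one fixed analytic function $h_\pi$, which is nonzero because $\sigma$ is bounded. So $X$ is constant there, and the dimension is at most six. This contradiction completes the proof. □

### A.5 Proof of Lemma 4

**Part 1.** By (3), the space is $t\psi\,V_0$, and $t\psi$ has no zeros. Further,

$$\cosh t\cdot V_0=\operatorname{span}\{e^{\pm t},\ e^{\pm3t},\ t\sinh t\}.$$

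The operator $(D^2-1)(D^2-9)$ kills the four exponentials and sends $t\sinh t$ to $-16\cosh t$. A combination involving $t\sinh t$ therefore has at most four zeros. Any other nonzero combination has at most three.

**Part 2.** Put $u=\sum_i r_i\sigma'(z_i)\delta_{z_i}$. It annihilates the Chebyshev space $T_0=\ker D^2(D^2-4)$. On five given points, such a measure is unique up to scale and has no zero weight. Also, $u(f)=0$ exactly when $f$ agrees at these points with a member of $T_0$. The entries of $B$ are $-2u(t^l\tau)$ for $l=0,1,2$.

Suppose $\det B=0$. Then $u(q\tau)=u(tq\tau)=0$ for some nonzero $q=q_0+q_1t$. So $q\tau$ agrees at the five points with some

$$h=\alpha e^{2t}+\lambda t+\gamma+\beta e^{-2t}.$$

The function

$$G=(e^{2t}+1)(h-q\tau)=\alpha e^{4t}+(\lambda-q_1)te^{2t}+(\lambda+q_1)t+\beta e^{-2t}+c_1e^{2t}+c_2$$

has five zeros. It is not identically zero, since $q\tau$ has complex poles and $h$ does not. By Rolle's theorem, each of the following has a zero:

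$$\begin{aligned}(D-2)D^2(D+2)G&=192\alpha e^{4t}+16(\lambda-q_1)e^{2t},\\ (D-2)^2D(D+2)G&=96\alpha e^{4t}+8(\lambda+q_1),\\ (D-2)^2D^2G&=64\alpha e^{4t}+64\beta e^{-2t}.\end{aligned}$$

If $\alpha=0$, these force $G=c_1e^{2t}+c_2$, which cannot have five zeros. So we may assume $\alpha>0$ by changing the sign of $q$. Then $\lambda\pm q_1<0$ and $\beta<0$. In particular $\lambda<0$, and

$$D^2(D^2-4)(th)=16\alpha e^{2t}-8\lambda-16\beta e^{-2t}>0.$$

But $u(th)=u(tq\tau)=0$. So $th$ minus some member of $T_0$ has five zeros, which contradicts Rolle's theorem.

Thus $\det B$ never vanishes. Normalize the first weight of $u$ to one. Then $\det B$ is continuous on the connected set $z_1<\dots<z_5$. At $z=(-2,-1,0,1,2)$, uniqueness and the nonzero middle weight make $u$ even. There $B_{11}=0$, so $\det B\le0$. Hence $\det B<0$ everywhere.

**Part 3.** Let $\kappa=\tanh1$. For large $L$, consider

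$$\rho=\delta_1+\frac{2\kappa}{3L}\delta_{-3L}+p_1\delta_{-1}+p_2\delta_0+\frac{p_3}{L}\delta_L+\frac{p_4e^{-2L}}{L}\delta_{2L}+\frac{p_5e^{-6L}}{L}\delta_{-6L}.$$

We require $\rho(V_0)=0$, which we write as

$$\rho(\tau)=\rho(1)=\rho(t\tau)=Le^{-2L}\rho(e^{2t})=Le^{-6L}\rho(e^{-2t})=0.$$

As $L\to\infty$, this linear system in $p$ converges to

$$\kappa-\kappa p_1=0,\quad 1+p_1+p_2=0,\quad 3\kappa+\kappa p_1+p_3=0,\quad p_3+p_4=0,\quad \tfrac23\kappa+p_5=0.$$

The limit system is nonsingular. So a solution exists for large $L$, and

$$p\to(1,\,-2,\,-4\kappa,\,4\kappa,\,-\tfrac23\kappa).$$

Thus $\rho$ has four positive and three negative atoms. Moreover,

$$\rho(\tau^2)\to2\kappa^2,\qquad \rho(t\tau^2)\to-6\kappa,\qquad \rho(t^2\tau^2)/L\to6\kappa-4\kappa>0.\tag{7}$$

Let $z_1,\dots,z_6$ be the atoms other than the origin, with weights $\rho_i$. Set $r_i=\rho_i/\psi(z_i)$. For $h\in T$, the function $h/\psi$ lies in $V_0$ and vanishes at $0$. Hence $\mu(h)=\rho(h/\psi)=0$, and the configuration is stationary.

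We also have $r_i\sigma''(z_i)=4\tau(z_i)^2\rho_i$ and $-\mu(\psi)=p_2$. By (2), $n_+(Q)=4$. The entries of $B$ are $4\rho(t^l\tau^2)$, so (7) gives $B\succ0$ for large $L$. □

### A.6 Proof of Lemma 5

**Assumption 2.** Since $\eta$ is odd, $\eta''/t$ is analytic and Schwartz. Thus there are analytic Schwartz functions $s_1,s_2$ with

$$\sigma_\varepsilon'=\frac{1+\varepsilon s_1}{\omega},\qquad \frac{\sigma_\varepsilon''}{t}=-\frac{2(1+\varepsilon s_2)}{\omega^2}.\tag{8}$$

Assumption 2 follows for small $\varepsilon$.

**Assumption 1.** Suppose $M\sigma_\varepsilon+\gamma=0$, where $M=qD^2+\ell D+\alpha$, $\deg q\le2$, $\deg\ell\le1$, and $\alpha,\gamma$ are constants. Then $M\arctan+\gamma=-\varepsilon M\eta$.

For large $t$, the left side is a convergent Laurent series in $1/t$. The right side decays faster than every power. So both vanish identically. Since arctan is not rational, $\alpha=0$, and then

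$$-2tq+\ell\omega+\gamma\omega^2=0.$$

This forces $\gamma=0$, $q=c\,\omega$ and $\ell=2ct$ for a constant $c$. If $c\ne0$, then $M\eta=0$ says $(\omega\eta')'=0$. A Schwartz solution of this equation is zero. Hence $c=0$, and the relation is trivial.

**The space at $\varepsilon=0$.** Multiply $\psi$ and the six listed generators of $S_\beta$ by $t\omega^2$. It suffices to show that every nontrivial combination of these seven functions has at most six zeros.

At $\varepsilon=0$, the generator $\sigma$ becomes $A=t\omega^2\arctan t$. The other six become

$$-\tfrac12\omega^2,\quad t\omega^2,\quad t\omega,\quad t^2\omega,\quad -2t^2(1-t^2-\beta_1\omega),\quad -2t^2(2t-\beta_2\omega).$$

The last three span $\{t^2,t^3,t^4\}$. So for every $\beta$, these six form a basis of the polynomials of degree at most five. We also have

$$A^{(6)}=384\,\omega^{-4}.\tag{9}$$

Indeed, $A^{(6)}$ is rational, and its only poles are at $\pm i$, of order at most four. At $+\infty$, $A$ is a polynomial plus a series starting at $t^{-2}$, so $A^{(6)}=O(t^{-8})$. It is therefore a constant multiple of $\omega^{-4}$. The coefficient of $t^6$ in $A$ is $8/15$, which gives the constant.

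**Stability.** Suppose the zero bound fails along a sequence $\varepsilon_n\to0$, with $\beta^{(n)}\in[-1,1]^2$. By (8) and compactness in $\beta$, we can normalize the offending combinations as

$$G_n=P_n+F_nA+e_n,\qquad \deg P_n\le5,\qquad \|P_n\|+|F_n|=1,$$

where $F_n\in\mathbb R$ and $e_n\to0$ in Schwartz space. Each $G_n$ has at least seven zeros, so $G_n^{(6)}$ has a zero. By (9),

$$384\,|F_n|\le\sup_t\,\omega^4|e_n^{(6)}|\to0.$$

Passing to a subsequence, $P_n\to P_\infty\ne0$. Let $k=\deg P_\infty$. On any fixed compact interval, $G_n^{(k)}$ tends uniformly to a nonzero constant. So $G_n$ eventually has at most $k$ zeros there.

To count the other zeros, put $s=1/t$. Since $\arctan t=\frac\pi2\operatorname{sign}s-\arctan s$,

$$\frac{G_n}{t\omega^2}=\Psi_n(s)+\frac\pi2F_n\operatorname{sign}s,\qquad \Psi_n(s)=\frac{s^5\,(P_n+e_n)(1/s)}{(1+s^2)^2}-F_n\arctan s.$$

The functions $\Psi_n$ extend smoothly across $s=0$. They converge in $C^\infty[-1,1]$ to $\Psi=s^5P_\infty(1/s)/(1+s^2)^2$, which vanishes at $0$ to order exactly $j=5-k$. Choose $\delta\in(0,1)$ such that $\Psi^{(j)}$ has no zero on $[-\delta,\delta]$.

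If $j=0$, then $G_n$ eventually has no zero with $0<|s|\le\delta$. If $j\ge1$, then $\Psi_n'$ eventually has at most $j-1$ zeros on $[-\delta,\delta]$. Rolle's theorem, applied on each side of $0$, then allows at most $j+1$ zeros of $G_n$ with $0<|s|\le\delta$.

Adding the zeros with $|t|\le1/\delta$, we find at most $k+j+1=6$ in total. This is a contradiction. □
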